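\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Dom}{\operatorname{Dom}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{center}
{\Large\textbf{Identification of non-reversible elliptic diffusions\\[2pt]
from fixed-time-step observations}}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We solve the aliasing problem for smooth elliptic
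diffusions with arbitrary drift on a connected compact manifold without
boundary. The transition kernel over one time step, of any length, determines
the diffusion matrix. It determines the drift up to a Killing field, and we list
all the possibilities. The generator is identified if and only if no nonzero
vector field commutes with it, whatever the step. The description of aliases
extends to ergodic diffusions on complete manifolds, under an eigenvalue growth
condition and a bound on the irreversible part of the drift. That bound cannot be
relaxed to its endpoint. In $\R^d$ we deduce identifiability in a class of
sublinear perturbations of reversible Ornstein--Uhlenbeck processes. For regular
parametric families of bounded perturbations with known additive noise, we obtain
drift estimators with a Berry--Ess\'een bound of order $1/\sqrt n$ in Wasserstein
distance.

\section{Introduction}

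Data from a continuous-time system often arrive at a time step which the
statistician cannot shrink. Es-Sebaiy and Viens \cite{EV} showed that this is no
obstacle for several linear equations driven by fractional Brownian motion. They
estimate drift parameters from polynomial variations, with Berry--Ess\'een bounds
and no in-fill assumption, by inverting the map from the parameter to some moments
of the sampled sequence. For nonlinear equations in several dimensions, the first
question is whether any such map is invertible. For ordinary Brownian noise, the
case $H=1/2$, it is known that different equations can produce the same sampled
process. This is called aliasing. We determine when it happens for elliptic
diffusions on compact manifolds and, under growth conditions, on non-compact ones.

\subsection{Context and general ideas}

Earlier work treats identification at a fixed time step in three ways.

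\begin{itemize}
\item \emph{Linear equations.} Here the question concerns matrix logarithms.
Phillips \cite{Ph} and Hansen and Sargent \cite{HSa} described the aliases of
multivariate Ornstein--Uhlenbeck (OU) processes. Both the drift and the diffusion
matrix can fail to be identified.

\item \emph{Reversible equations.} Hansen and Scheinkman \cite{HSc} studied the
problem for nonlinear Markov processes. Two reversible generators cannot be
confused, since a positive operator has only one self-adjoint logarithm.
Reversibility underlies the results for scalar diffusions \cite{HST,GHR}, for
gradient drifts \cite{GS}, and for generators in divergence form \cite{Ni}.

\item \emph{Identifiability as a hypothesis.} General consistency theorems assume
it. See \cite{KSJ} for Markov models, and \cite{PTV,HR} for equations with
additive fractional noise, where the hypothesis is verified in special cases.
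\end{itemize}

We know of no earlier result identifying the diffusion matrix of a general
non-reversible diffusion in several dimensions, even on a torus. The transition
operator $P=e^{\tau L}$ gives each of the infinitely many eigenvalues of the
generator $L$ only modulo $2\pi i/\tau$. The eigenfunctions need not be
orthogonal, and two logarithms of $P$ need not commute. Our approach rests on the
following ideas.

\begin{itemize}
\item We ignore the arguments of the eigenvalues of $P$. We order its generalized
eigenspaces by modulus and orthogonalize them. This produces a self-adjoint
operator $R$ which depends only on the law of the observations.

\item In a suitable orthonormal eigenbasis of $R$, the generator is triangular.
Off the diagonal, its symmetric and antisymmetric parts therefore have the same
entries up to sign. The antisymmetric part is a first-order operator, and the
signs cost only a logarithm. Hence $R$ has the same second-order part as $-L$.
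Recovering one part of a triangular operator from the other is an idea of
Matsaev, Gohberg and Krein \cite{GK}.

\item Every alias commutes with $P$, a fact on which \cite{HSc} bases its moment
conditions. Once the diffusion matrix is known, two aliases thus differ by a
vector field whose flow preserves $P$. Since $P$ determines the metric, this flow
consists of isometries.
\end{itemize}

\subsection{Summary of results}

Let $X$ be a diffusion on a connected manifold $M$ without boundary, with generator
\begin{equation}\label{gen}
L=\frac12\sum_{i,j}a^{ij}\partial_i\partial_j+\sum_i b^i\partial_i .
\end{equation}
Throughout, the coefficients are smooth and $a$ is positive definite. We observe
$X_0,X_\tau,X_{2\tau},\dots$ for a fixed $\tau>0$. An \emph{alias} of $L$ is a
generator of the form \eqref{gen} with the same transition kernel at time $\tau$.
A \emph{symmetry} of $L$ is a nonzero vector field which commutes with $L$.
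For compact $M$, with no further assumption, we prove the following.

\begin{itemize}
\item All aliases of $L$ have the same diffusion matrix, which is given by an
explicit formula in terms of $P$ (Theorem \ref{metric}).

\item The diffeomorphisms preserving $P$ form a compact group $G$ of isometries.
One can write $L=L_0+K$, with $L_0$ invariant under $G$ and $K$ in its Lie algebra
$\fg$. The aliases of $L$ are exactly the operators
\[
L_0+K',\qquad K'\in\fg,\quad \exp(\tau K')=\exp(\tau K)
\]
(Theorem \ref{classification}). So aliasing always comes from rigid motions of the
state space which agree at the observation times, as with a spinning wheel seen
under a stroboscope.

\item If $L$ has no symmetry, it is identified at every step $\tau$. Otherwise it
is identified at none (Corollary \ref{dichotomy}).
\end{itemize}

For non-compact $M$, the identification statements hold among \emph{admissible}
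generators, defined in Section \ref{notation}. The main requirement is that the
irreversible part of the drift be of lower order at infinity than the confining
part. When the two have the same order, even $a$ may be lost (Section
\ref{examples}). We give two applications in $\R^d$.

\begin{itemize}
\item Consider $dX_t=(-\theta X_t+c(X_t))dt+\sigma(X_t)dB_t$ with $\theta>0$.
Suppose that $c$ grows at most like a power less than one and has bounded first
and second derivatives, and that $\sigma$ is invertible and constant outside a
compact set. In this class, $P$ determines $\theta$, $c$ and $\sigma\sigma^{T}$,
for every $\tau$ (Theorem \ref{OU}).

\item Suppose that $\sigma=I$ and that $c$ is bounded with all its derivatives.
For any regular one-to-one parametrization of the drift by a compact set, and any
$\tau$, finitely many variations give a strongly consistent estimator. At interior
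points, its one-dimensional projections are asymptotically normal with Wasserstein
error $O(1/\sqrt n)$ (Theorem \ref{BE}). For $H=1/2$, this carries upper bounds of
the kind proved in \cite{EV} over to nonlinear, non-reversible equations in any
dimension.
\end{itemize}

We do not treat fractional or degenerate noise, and we give no nonparametric rates.

Section \ref{elements} collects the operator theory we need. Section \ref{ident}
contains the general results and Section \ref{apps} the applications in $\R^d$.
The proofs of the main operator estimate and of two technical lemmas are in the
Appendix.

\section{Elements of analysis of non-self-adjoint operators}\label{elements}

Let $\mathcal H$ be a separable, infinite-dimensional complex Hilbert space. Forms
are linear in their first argument. A \emph{root vector} is a generalized
eigenvector. The constant $C$ may change from line to line. We call an operator
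$A$ \emph{tame} if it is associated with a form $\fs+\fv$ as follows.

\begin{itemize}
\item[(T1)] The form $\fs$ is closed and Hermitian, with dense domain $\mathcal D$,
and $\|f\|_1^2:=\fs(f,f)\ge\|f\|^2$. Its self-adjoint operator $S$ has compact
resolvent, and its eigenvalues, in increasing order, satisfy
$s_j\ge j^{\gamma}/C$ for some $\gamma>0$.
\item[(T2)] The form $\fv$ is skew-Hermitian on $\mathcal D$, and for some
$\rho\in[0,1)$,
\[
|\fv(f,g)|\le C\|f\|_1\|g\|_1^{\rho}\|g\|^{1-\rho}.
\]
\end{itemize}

We write $\delta:=(1+\rho)/2<1$. Three classical facts will be used.

\begin{itemize}
\item \emph{Sectorial forms} \cite[Chapters V, VI, IX]{Ka}. The operator $-A$
generates a holomorphic semigroup, and $\Dom A$ is dense in
$(\mathcal D,\|\cdot\|_1)$. The numerical range of $A$ lies in the convex region
$\{x+iy:x\ge1,\ |y|\le Cx^\delta\}$. Outside this region, $\|(A-z)^{-1}\|$ is at
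most the reciprocal of the distance from $z$ to it. Moreover
$A^{-1}=S^{-1/2}(I+T)^{-1}S^{-1/2}$ with $T$ bounded and skew-adjoint, so $A^{-1}$
belongs to a Schatten class. For $t>0$ the operator $e^{-tA}$ is therefore
compact. It is injective by analyticity in $t$.

\item \emph{Completeness of root vectors}, a theorem of Keldysh type
\cite[Corollary XI.9.31]{DS}. Let a closed, densely defined operator have a
resolvent in the Schatten class of order $p$. Suppose that finitely many rays cut
the plane into sectors of opening less than $\pi/p$, and that the resolvent exists
and is bounded at infinity along each ray. Then the root vectors span a dense
subspace.

For a tame $A$, every ray except the positive half-line qualifies. So the span
$\mathcal F$ of its root vectors is dense in $\mathcal H$. Since
$A\mathcal F=\mathcal F$, it is dense in $\Dom A$ for the graph norm. Since
$\|f\|_1^2\le\|Af\|\|f\|$, it is also dense in $\mathcal D$.

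\item \emph{Triangular truncation} \cite{KP}. For every $m\times m$ matrix $T$, in
operator norm,
\begin{equation}\label{trunc}
\big\|\big(\sgn(j-k)T_{jk}\big)_{j,k}\big\|\le C\log(2m)\,\|T\|.
\end{equation}
Indeed, the matrix on the left equals
$\frac1{2\pi}\int_{-\pi}^{\pi}\kappa_m(t)D_tTD_t^*\,dt$, where
$D_t=\operatorname{diag}(e^{ijt})$ and
$\kappa_m(t)=\sum_{|l|<m}\sgn(l)e^{-ilt}$, and $|\kappa_m(t)|\le C\min(m,1/|t|)$.
\end{itemize}

\section{Identification of elliptic diffusions}\label{ident}

\subsection{Notation and basic question}\label{notation}

Give $M$ the Riemannian metric $a^{-1}$. Lengths, isometries and Killing fields
refer to this metric. Our first assumption is:

\begin{itemize}
\item[(A0)] The metric is complete, the diffusion does not explode, and it has an
invariant probability measure $\nu$.
\end{itemize}

By ellipticity, $\nu$ has a smooth positive density. Let $\dv_\nu$ denote the
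divergence with respect to $\nu$, and write
\[
L=L^{s}+V,\qquad L^sf:=\tfrac12\dv_\nu(a\,df).
\]
The vector field $V$ is the irreversible part of the drift. Invariance of $\nu$
gives $\dv_\nu V=0$. On $C_c^\infty(M)\subset L^2(\nu)$, set
\[
\fs(f,g):=\int\Big(\tfrac12a(df,d\bar g)+f\bar g\Big)d\nu,\qquad
\fv(f,g):=-\int (Vf)\,\bar g\,d\nu .
\]
We call $L$ \emph{admissible} if it satisfies (A0) and the following two
conditions.

\begin{itemize}
\item[(A1)] The closure of $\fs$ satisfies (T1).
\item[(A2)] For some $q>2$, we have $\int|V|^q|f|^2d\nu\le C\,\fs(f,f)$ for all
$f\in C_c^\infty(M)$.
\end{itemize}

\emph{If $M$ is compact, every generator \eqref{gen} is admissible.} Indeed, (A1)
follows from Weyl's law and $V$ is bounded. In general, completeness provides
cutoffs $f_n\uparrow1$ with uniformly bounded gradients, so (A2) implies
$|V|\in L^q(\nu)$.

Let $P_t$ be the transition operators and put $P:=P_\tau$. The density $p_t(x,y)$
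of $P_t$ with respect to $\nu$ is smooth and positive, and it solves both
Kolmogorov equations \cite{Az}. Equating the two expressions for $\partial_tp_t$
gives, for $p:=p_\tau$,
\begin{equation}\label{kolm}
(L^s+V)_x\,p=(L^s-V)_y\,p .
\end{equation}
Since $p>0$, the measure $\nu$ is the only invariant law of $P$, and the law of the
observations determines $P$ whatever the initial condition. The question is thus
what $P$ says about $L$.

\begin{lemma}\label{link}
If $L$ is admissible, then $\fs+\fv$ defines a tame operator $A$ on $L^2(\nu)$, and
$e^{-tA}=e^{-t}P_t$.
\end{lemma}

\begin{proof}
The form $\fv$ is skew-Hermitian because $\dv_\nu V=0$. By H\"older's inequality
and (A2),
\[
|\fv(f,g)|\le\sqrt2\,\|f\|_1\,\big\||V|g\big\|
\le C\|f\|_1\|g\|_1^{2/q}\|g\|^{1-2/q}.
\]
This is (T2) with $\rho=2/q$.

Next, exhaust $M$ by smooth relatively compact domains $\Omega_n$, with
$\Omega_n=M$ in the compact case. For $0\le f\in C_c^\infty$, solve $(I-L)u_n=f$ in
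$\Omega_n$ with zero boundary values. Then $u_n$ is the resolvent of the killed
diffusion applied to $f$, so it increases to $\int_0^\infty e^{-t}P_tf\,dt$. It is
also the Galerkin approximation of $A^{-1}f$ in $H^1_0(\Omega_n)$. As $\fs+\fv$ is
bounded and coercive on $\mathcal D$, it converges to $A^{-1}f$. The two
semigroups thus have the same generator.
\end{proof}

\subsection{The diffusion matrix}

Let $A$ be tame. For $r\in\R$, let $F_r$ be the span of the root vectors of
$e^{-\tau A}$ whose eigenvalues have modulus at least $e^{-\tau r}$. These spaces
are finite-dimensional and increasing. Their union contains $\mathcal F$, so it is
dense. Define a self-adjoint operator $R$ by
\begin{equation}\label{defR}
Rf=rf\qquad\text{for }f\in F_r\ominus\bigcup_{r'<r}F_{r'} .
\end{equation}
For a given $\tau$, this operator depends only on $e^{-\tau A}$. A unitary operator
which commutes with $e^{-\tau A}$ preserves each $F_r$, and so commutes with $R$.
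The following estimate is the core of the paper.

\begin{theorem}\label{operator}
Let $A$ be tame and let $\delta<\delta'<1$. Then $R\ge I$,
$\mathcal D=\Dom R^{1/2}$, and
\[
\big|\,\fs(f,f)-\|R^{1/2}f\|^2\big|\le C\|f\|_1^{2\delta'}\|f\|^{2-2\delta'},
\qquad f\in\mathcal D .
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{metric}
Let $L$ be admissible, and let $R$ be built from $e^{-\tau}P$ on $L^2(\nu)$ by
\eqref{defR}. For all real $\chi,\varphi\in C_c^\infty(M)$,
\begin{equation}\label{formula}
\int\chi^2\,a(d\varphi,d\varphi)\,d\nu
=\lim_{N\to\infty}\frac{2}{N^2}\,\big\|R^{1/2}(\chi e^{iN\varphi})\big\|^2 .
\end{equation}
In particular, every admissible alias of $L$ has diffusion matrix $a$.
\end{theorem}

\begin{proof}
The function $f_N=\chi e^{iN\varphi}$ satisfies $\|f_N\|=\|\chi\|$ and
\[
\fs(f_N,f_N)=\frac{N^2}2\int\chi^2a(d\varphi,d\varphi)\,d\nu+\fs(\chi,\chi).
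\]
By Lemma \ref{link} and Theorem \ref{operator}, this differs from
$\|R^{1/2}f_N\|^2$ by $O(N^{2\delta'})$. This proves \eqref{formula}. An
admissible alias has the same $\nu$ and the same $R$, and the left-hand sides of
\eqref{formula} determine $a$.
\end{proof}

\subsection{The drift}

We use the following facts about a connected Riemannian manifold
\cite[Chapters I and VI]{KN}. Its isometries form a Lie group which acts properly.
A Killing field which vanishes on a nonempty open set vanishes everywhere. If the
metric is complete, so is every Killing field $K$; we write $\exp(tK)$ for its
flow.

\begin{lemma}\label{rigid}
Let $L$ be admissible.
\begin{enumerate}
\item Let $\phi:\Omega\to\Omega'$ be a diffeomorphism between open sets of full
measure. If $\phi$ preserves $\nu$ and $p(\phi x,\phi y)=p(x,y)$ on
$\Omega\times\Omega$, then $\phi$ preserves $a$.
\item Let $W$ be a smooth vector field such that
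\begin{equation}\label{W}
|W|\in L^1(\nu),\qquad \dv_\nu W=0,\qquad (W_x+W_y)\,p=0 .
\end{equation}
Then $W$ is a Killing field, and its flow preserves $\nu$ and $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map $f\mapsto f\circ\phi$ is unitary and commutes with $P$, hence with $R$.
Take $\chi,\varphi\in C_c^\infty(\Omega')$, and apply \eqref{formula} to
$(\chi,\varphi)$ and to $(\chi\circ\phi,\varphi\circ\phi)$. The right-hand sides
agree. Thus $a$ and $\phi_*a$ give the same left-hand sides, and $\phi_*a=a$.

(2) The local flow of $W$ consists of diffeomorphisms $\phi_t:M_t\to M_{-t}$,
where $M_t$ is the open set of points whose trajectory exists up to time $t$. By
\eqref{W}, these maps preserve $\nu$ and $p$. For $t>0$,
\[
\int\nu(dx)\int_0^t\mathbf 1_{M_s}(x)\,|W|(\phi_sx)\,ds\le t\int|W|\,d\nu<\infty .
\]
The metric is complete, so a trajectory with finite lifetime has infinite length.
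Therefore $\nu(M_t)=1$, and likewise $\nu(M_{-t})=1$. By (1), each $\phi_t$
preserves $a$. So $W$ is a Killing field, and in particular it is complete.
\end{proof}

\begin{theorem}\label{classification}
Let $L$ be admissible and $\tau>0$. Let $G$ be the group of diffeomorphisms $g$ of
$M$ such that $P(f\circ g)=(Pf)\circ g$ for all bounded continuous $f$.
\begin{enumerate}
\item $G$ is a compact Lie group of isometries. We identify its Lie algebra $\fg$
with the space of Killing fields whose flows lie in $G$.
\item We have $L=L_0+K$, where $K\in\fg$ and $L_0$ is invariant under $G$.
\item Every admissible alias of $L$ belongs to the set
\begin{equation}\label{aliases}
\big\{L_0+K':\ K'\in\fg,\ \exp(\tau K')=\exp(\tau K)\big\},
\end{equation}
and every element of this set is an alias of $L$.
\end{enumerate}
If $M$ is compact, \eqref{aliases} is therefore the set of all aliases of $L$.
\end{theorem}

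\begin{proof}
(1) Each $g\in G$ preserves the unique invariant law $\nu$, hence also $p$. By
Lemma \ref{rigid}(1) it is an isometry. Thus $G$ is a closed subgroup of the
isometry group. Take a compact set $E$ with $\nu(E)>1/2$. Then
$gE\cap E\ne\emptyset$ for every $g\in G$, so $G$ is compact by properness.

(2) Let $L'$ be an admissible alias. By Theorem \ref{metric} it has the same $a$
and $\nu$ as $L$, hence the same $L^s$. So $W:=L'-L=V'-V$ is an integrable vector
field with $\dv_\nu W=0$. Subtracting the two versions of \eqref{kolm} gives
$(W_x+W_y)p=0$. By Lemma \ref{rigid}(2),
\begin{equation}\label{diff}
L'-L\in\fg .
\end{equation}
For $g\in G$, the generator $g_*L=L^s+g_*V$ of the process $gX$ is an admissible
alias. Hence $V-g_*V\in\fg$. Average over the Haar probability measure of $G$:
\[
K:=\int_G(V-g_*V)\,dg\in\fg,\qquad L_0:=L-K=L^s+\int_Gg_*V\,dg .
\]
The operator $L_0$ is invariant under $G$.

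(3) Let $X^0$ be a diffusion with generator $L_0$, and let $K'\in\fg$. Since
$\exp(tK')$ preserves $L_0$, It\^o's formula shows that $\exp(tK')X_t^0$ is a
diffusion with generator $L_0+K'$. As $G$ is compact, all these processes have the
same lifetime. The case $K'=K$ shows that it is infinite. The transition operator
of $L_0+K'$ at time $\tau$ is therefore
\begin{equation}\label{rotate}
f\longmapsto P^0_\tau\big(f\circ\exp(\tau K')\big),
\end{equation}
where $P^0_\tau$ is that of $X^0$. For $K'=K$ this operator is $P$, which is
injective on $L^2(\nu)$ by Lemma \ref{link}. So $P^0_\tau$ is injective. It follows
that \eqref{rotate} equals $P$ if and only if $\exp(\tau K')=\exp(\tau K)$.
Together with \eqref{diff}, this proves (3).
\end{proof}

The group $G$ may depend on $\tau$. Whether it has positive dimension does not.

\begin{corollary}\label{dichotomy}
Let $L$ be admissible.
\begin{enumerate}
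\item If $L$ has no symmetry, then for every $\tau>0$ its only admissible alias is
$L$ itself. In this case, if the sampled chain is reversible, then $V=0$.
\item If $L$ has a symmetry, then for every $\tau>0$ it has infinitely many aliases.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The field $K$ commutes with $L=L_0+K$, so $K=0$. Then every element of $\fg$
commutes with $L$, so $\fg=\{0\}$. Now use \eqref{diff}. If $p$ is symmetric, add
\eqref{kolm} to the identity obtained by exchanging $x$ and $y$. This gives
$(V_x+V_y)p=0$. By Lemma \ref{rigid}(2), $V\in\fg=\{0\}$.

(2) Let $Y$ be a symmetry. The second-order part of $[Y,L]=0$ says that $Y$ is a
Killing field. Its flow preserves $L$, so it lies in $G$. The closure of this flow
is a nontrivial torus preserving $L$. The Lie algebra of the torus contains some
$Y_0\ne0$ with $\exp(Y_0)=\mathrm{id}$. For $k\in\mathbb Z$, the process
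$\exp(tkY_0/\tau)X_t$ has generator $L+kY_0/\tau$, and it equals $X$ at the
observation times.
\end{proof}

\subsection{Examples}\label{examples}

\begin{itemize}
\item \emph{Surfaces.} On a closed orientable surface of genus at least two, every
metric has a finite isometry group. Thus $L\mapsto P$ is injective on the set of
all generators \eqref{gen}, for every $\tau$.

\item \emph{Periodic drifts.} Let $M=\R^d/\mathbb Z^d$ and let $a$ be constant.
The Killing fields are the constant fields. So $\fg$ is abelian and commutes with
$L$. The aliases of $(a,b)$ are exactly the pairs $(a,b+k/\tau)$ with
$k\in\mathbb Z^d$ and $(k\cdot\nabla)b=0$.

\item \emph{Failure at $q=2$.} The following example is of the kind found in
\cite{Ph,HSa}. For $s>0$ near $1$, consider the planar OU process with drift
$D_sx$ and diffusion matrix $a_s$, where
\[
D_s=-I+\frac{2\pi}\tau\begin{pmatrix}0&-s\\1/s&0\end{pmatrix},\qquad
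a_s=-(D_s+D_s^{T}).
\]
Its invariant law is $\mathcal N(0,I)$, and $e^{\tau D_s}=e^{-\tau}I$. So
$P(x,\cdot)=\mathcal N(e^{-\tau}x,(1-e^{-2\tau})I)$ for all $s$, although $a_s$
depends on $s$. Here (A0) and (A1) hold, and (A2) holds with $q=2$ since $V$ is
linear. Theorem \ref{metric} is therefore false at that endpoint.
\end{itemize}

\subsection{Consistency}

As in \cite{EV}, we use variations of the sampled sequence, here with two
consecutive observations. For a bounded function $f$ on $M\times M$, let
\[
Q_{f,n}:=\frac1n\sum_{i=0}^{n-1}f\big(X_{i\tau},X_{(i+1)\tau}\big),\qquad
\lambda_f(L):=\iint f(x,y)\,\nu(dx)P(x,dy).
\]

\begin{corollary}\label{consistency}
Let $M$ be compact, and let $\mathcal K\ni L$ be a set of generators \eqref{gen}
which is compact in the $C^\infty$ topology. Let $(f_j)$ be dense in the unit ball
of $C(M\times M)$. Let $\widehat L_n$ minimize
$\sum_j2^{-j}|Q_{f_j,n}-\lambda_{f_j}(L')|$ over $L'\in\mathcal K$. Then, almost
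surely, the diffusion matrix of $\widehat L_n$ converges to $a$ in $C^\infty$. If
$L$ has no symmetry, then $\widehat L_n\to L$ almost surely.
\end{corollary}

\begin{proof}
For smooth $f$, Duhamel's formula gives
$\|P'f-Pf\|_\infty\le\int_0^\tau\|(L'-L)P_tf\|_\infty dt$. Together with uniqueness
of the invariant law, this shows that each $\lambda_{f_j}$ is continuous on
$\mathcal K$. By the ergodic theorem, almost surely $Q_{f_j,n}\to\lambda_{f_j}(L)$
for all $j$. Every limit point $L'$ of $(\widehat L_n)$ then satisfies
$\lambda_{f_j}(L')=\lambda_{f_j}(L)$ for all $j$, so it is an alias of $L$. Apply
Theorem \ref{metric} and Corollary \ref{dichotomy}.
\end{proof}

\section{Applications to processes of Ornstein--Uhlenbeck type}\label{apps}

\subsection{General case}

In this section $M=\R^d$, and $\Delta$ is the Laplacian. We begin with a criterion
for admissibility.

\begin{proposition}\label{criterion}
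Suppose that $a=I$ outside a compact set, and that the diffusion does not explode
and has an invariant probability density $e^{-U}$. Suppose that for some
$\gamma>0$ and $\omega\in(0,1)$, as $|x|\to\infty$,
\[
|\nabla U|\ge|x|^\gamma/C,\qquad \Delta U=o(|\nabla U|^2),\qquad
|V|=O(|\nabla U|^\omega).
\]
Then $L$ is admissible.
\end{proposition}

\begin{proof}
Condition (A0) is clear. For $f\in C_c^\infty$, integration by parts gives
\[
\int|\nabla U|^2|f|^2d\nu
=\int\Big(|f|^2\Delta U+2\Re(\bar f\,\nabla U\cdot\nabla f)\Big)d\nu .
\]
By the Cauchy--Schwarz inequality and the assumption on $\Delta U$, it follows that
$\int|\nabla U|^2|f|^2d\nu\le C\fs(f,f)$. This proves (A2) with $q=2/\omega$. It
also shows that $g=fe^{-U/2}$ satisfies
\[
\int\big(|\nabla g|^2+(1+|x|^{2\gamma})|g|^2\big)dx\le C\fs(f,f).
\]
The eigenvalues of $-\Delta+1+|x|^{2\gamma}$ grow like a positive power of their
index. So (A1) follows from the min-max principle.
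\end{proof}

Let $\mathcal O$ be the class of generators \eqref{gen} on $\R^d$ such that:
\begin{itemize}
\item $a$ equals a constant matrix $a_\infty$ outside a compact set;
\item $b(x)=-\Theta x+c(x)$, where $\Theta a_\infty$ is symmetric and positive
definite, for instance $\Theta=\theta I$ with $\theta>0$;
\item $|c(x)|\le C(1+|x|)^\beta$ for some $\beta\in[0,1)$, and the first and second
derivatives of $c$ are bounded.
\end{itemize}
The perturbation $c$ need not be small, monotone or a gradient. All the constants
and matrices may vary within $\mathcal O$. A linear change of variables reduces any
given element of $\mathcal O$ to the case where $a_\infty=I$ and $\Theta$ is
symmetric.

\begin{lemma}\label{gradient}
Let $L\in\mathcal O$ with $a_\infty=I$, and put $\omega=(2+\beta)/3$. The diffusion
does not explode, and it has an invariant probability density $e^{-U}$. As
$|x|\to\infty$,
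\[
\nabla U=2\Theta x+O(|x|^\omega),\qquad \Delta U=O(|x|^{1+\omega}),\qquad
V=O(|x|^\omega).
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{OU}
For every $\tau>0$, the map $L\mapsto P$ is injective on $\mathcal O$.
\end{theorem}

\begin{proof}
By Lemma \ref{gradient} and Proposition \ref{criterion}, every element of
$\mathcal O$ is admissible. Let $L,L'\in\mathcal O$ be aliases. Then $a=a'$ by
Theorem \ref{metric}, and we may assume $a_\infty=I$. By \eqref{diff}, $W=V'-V$ is
a Killing field. It also satisfies $\dv_\nu W=0$.

Take a half-space on which $a=I$. There $W$ is affine. It grows sublinearly by
Lemma \ref{gradient}, so it equals a constant $w$. Then $w\cdot\nabla U=0$ on the
half-space. As $\nabla U=2\Theta x+o(|x|)$, this forces $w=0$. So the Killing field
$W$ vanishes on an open set, and $L=L'$.
\end{proof}

The last example of Section \ref{examples} shows that Theorem \ref{OU} fails for
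$\beta=1$.

\subsection{A Berry--Ess\'een theorem for drift estimators}\label{param}

Let $B$ be a $d$-dimensional Brownian motion, and consider
\begin{equation}\label{sde}
X_0=x_0,\qquad dX_t=b_\vartheta(X_t)\,dt+dB_t,\qquad
b_\vartheta(x)=-\Theta_\vartheta x+c_\vartheta(x).
\end{equation}
The coefficients are defined for $\vartheta$ in a neighborhood of a compact set
$\mathcal T\subset\R^m$. We make two assumptions.

\begin{itemize}
\item[(P1)] The matrix $\Theta_\vartheta$ is symmetric, positive definite and smooth
in $\vartheta$. The function $c_\vartheta(x)$ is smooth in $(\vartheta,x)$, and it
is bounded together with each of its derivatives.
\item[(P2)] The map $\vartheta\mapsto b_\vartheta$ is one-to-one on $\mathcal T$.
For $\vartheta\in\mathcal T$ and $\xi\in\R^m\setminus\{0\}$, the directional
derivative $\partial_\xi b_\vartheta$ is not identically zero.
\end{itemize}

Condition (P2) concerns only the parametrization of the drift. It assumes nothing
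about the law of the observations. In this section $P_\vartheta$, $\nu_\vartheta$
and $\lambda_f(\vartheta)$ denote the objects attached to \eqref{sde} at step
$\tau$. Let $\mathcal B_l$ be the space of Borel functions with finite norm
$\sup_x|f(x)|/(1+|x|)^l$. We view $\nu_\vartheta$ as an operator with values in the
constants.

\begin{lemma}\label{smooth}
Assume (P1), and let $l\ge2$.
\begin{enumerate}
\item Locally uniformly in $\vartheta$, we have
$\|P_\vartheta^k-\nu_\vartheta\|_{\mathcal B_l\to\mathcal B_l}\le C\varrho^k$ for
some $\varrho<1$. Hence $Z_\vartheta:=\sum_{k\ge0}(P_\vartheta^k-\nu_\vartheta)$ is
bounded on $\mathcal B_l$.
\item For every $j$ there is $l'$ such that $P_\vartheta$ and $\nu_\vartheta$ are of
class $C^j$ in $\vartheta$, as operators from $\mathcal B_l$ to $\mathcal B_{l'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Let $\mathcal A$ be the set of real functions $f(x,y)=g(x)h(y)$ with
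$g\in C_c^\infty$ and $h\in C_c^\infty\cup\{1\}$. For such $f$, the function
$\lambda_f(\vartheta)=\nu_\vartheta(g\,P_\vartheta h)$ is smooth by Lemma
\ref{smooth}.

\begin{proposition}\label{embedding}
Assume (P1) and (P2), and let $\tau>0$. There are $f_1,\dots,f_k\in\mathcal A$ such
that $\lambda:=(\lambda_{f_1},\dots,\lambda_{f_k})$ is one-to-one on $\mathcal T$,
and its Jacobian matrix has rank $m$ at every point of $\mathcal T$.
\end{proposition}

\begin{proof}
Suppose that $\partial_\xi\lambda_f(\vartheta)=0$ for all $f\in\mathcal A$. We show
that $\xi=0$. Taking $h=1$ gives $(\partial_\xi\nu_\vartheta)(g)=0$ for all
$g\in C_c^\infty$. Since $gP_\vartheta h\in C_c^\infty$, it follows that
$(\partial_\xi P_\vartheta)h=0$ almost everywhere for all $h\in C_c^\infty$. Put
$W=\partial_\xi b_\vartheta\cdot\nabla$. For $h\in C_c^\infty$, differentiate the
identities
\[
\nu_\vartheta(L_\vartheta h)=0,\qquad
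P_\vartheta L_\vartheta h=L_\vartheta P_\vartheta h
\]
in the direction $\xi$, the second one as distributions in $x$. We obtain
$\nu_\vartheta(Wh)=0$ and $P_\vartheta Wh=WP_\vartheta h$. These are the last two
conditions in \eqref{W}. The first holds because $W$ grows at most linearly.

By Lemma \ref{rigid}(2), $\partial_\xi b_\vartheta(x)=\Omega x+w$ with $\Omega$
antisymmetric. By (P1), $\Omega=-\partial_\xi\Theta_\vartheta$ is also symmetric, so
$\Omega=0$. No nonzero translation preserves a probability measure, so $w=0$. Thus
$\xi=0$ by (P2).

Each point of $\mathcal T$ therefore has an open neighborhood on which some $m$ of
the functions $\lambda_f$ form a coordinate system. Cover $\mathcal T$ by finitely
many such neighborhoods. The pairs $(\vartheta,\vartheta')\in\mathcal T^2$ which do
not lie in a common one form a compact set disjoint from the diagonal. By Theorem
\ref{OU}, each such pair is separated by some $\lambda_f$. By continuity and
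compactness, finitely many $f$ separate them all.
\end{proof}

Put $Q_n:=(Q_{f_1,n},\dots,Q_{f_k,n})$, and let $\check\vartheta_n$ be a measurable
minimizer of $|Q_n-\lambda(\vartheta)|$ over $\mathcal T$. We write $d_W$ for the
Wasserstein distance defined by $1$-Lipschitz test functions.

\begin{theorem}\label{BE}
Assume (P1) and (P2), let $\tau>0$ and $x_0\in\R^d$, and let the true parameter
$\vartheta_0$ be interior to $\mathcal T$. Then $\check\vartheta_n\to\vartheta_0$
almost surely. Moreover, there is a positive definite matrix $\Sigma$ such that,
for every $\xi\in\R^m$,
\[
d_W\Big(\sqrt n\,\xi\cdot(\check\vartheta_n-\vartheta_0),\
\mathcal N(0,\xi^{T}\Sigma\xi)\Big)\le\frac C{\sqrt n},
\]
where $C$ does not depend on $n$.
\end{theorem}

\begin{proof}
Let $\varepsilon_n=Q_n-\lambda(\vartheta_0)$, and let $J$ be the Jacobian matrix of
$\lambda$ at $\vartheta_0$. Proposition \ref{embedding} gives
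$|\vartheta-\vartheta_0|\le C|\lambda(\vartheta)-\lambda(\vartheta_0)|$ on
$\mathcal T$. Hence $|\check\vartheta_n-\vartheta_0|\le C|\varepsilon_n|$, and
consistency follows from the ergodic theorem.

If $|\varepsilon_n|$ is below a fixed small constant, then $\check\vartheta_n$ is
interior. The first-order condition and Taylor's formula then give
\begin{equation}\label{linear}
\big|\check\vartheta_n-\vartheta_0-(J^{T}J)^{-1}J^{T}\varepsilon_n\big|
\le C|\varepsilon_n|^2 .
\end{equation}
Otherwise \eqref{linear} also holds, since its left-hand side is at most
$C|\varepsilon_n|$.

By Lemma \ref{smooth}(1) and maximal coupling \cite{Gr}, the sampled chain can be
coupled with a stationary one so that they agree after a time with exponential
tails. This changes $Q_n$ by $O(1/n)$ in $L^2$. The stationary chain has
exponentially decaying strong mixing coefficients. In particular,
$E|\varepsilon_n|^2\le C/n$.

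Let $h=\xi^{T}(J^{T}J)^{-1}J^{T}(f_1,\dots,f_k)^{T}$. By \eqref{linear}, the variable
$\sqrt n\,\xi\cdot(\check\vartheta_n-\vartheta_0)$ is within $O(1/\sqrt n)$ in $L^1$
of the stationary version of $\sqrt n(Q_{h,n}-\lambda_h(\vartheta_0))$. For a
bounded centered stationary sequence with exponentially decaying strong mixing
coefficients, the partial sum divided by $\sqrt n$ is within $O(1/\sqrt n)$ in $d_W$
of the centered normal law with the long-run variance \cite{DR}. That variance is a
quadratic form $\xi^{T}\Sigma\xi$, and the bound follows.

It remains to show that $\Sigma$ is positive definite. Let
$\bar h(x)=\int h(x,y)P_{\vartheta_0}(x,dy)$ and $g=Z_{\vartheta_0}\bar h$. The
variables
\[
h(X_{i\tau},X_{(i+1)\tau})-\lambda_h(\vartheta_0)+g(X_{(i+1)\tau})-g(X_{i\tau})
\]
are martingale differences, so their stationary variance is $\xi^{T}\Sigma\xi$. If
it vanishes, then $h(x,y)=\lambda_h(\vartheta_0)+g(x)-g(y)$ for Lebesgue-almost all
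$(x,y)$. Then $\lambda_h$ is constant in $\vartheta$. Since
$\nabla\lambda_h(\vartheta_0)=\xi$, we get $\xi=0$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{operator}]
\emph{Step 1: a triangular basis.} The space $F_r$ is finite-dimensional and
invariant under the semigroup. So it is contained in $\Dom A$ and invariant under
$A$. It follows that $F_r$ is the span of the root vectors of $A$ whose eigenvalues
have real part at most $r$. In particular $\bigcup_rF_r=\mathcal F$, and
$F_r=\{0\}$ for $r<1$. Thus $R\ge I$.

By Schur's theorem there is an orthonormal sequence $(e_j)$ spanning $\mathcal F$
such that each $\operatorname{span}(e_1,\dots,e_m)$ is invariant under $A$, and each
$F_r$ is one of these spans. Then $Re_j=r_je_j$, where
\[
r_j=\Re\langle Ae_j,e_j\rangle=\fs(e_j,e_j).
\]
For $j<k$ we have $\langle Ae_j,e_k\rangle=0$, that is,
$\fs(e_j,e_k)=-\fv(e_j,e_k)$. Taking complex conjugates gives
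$\fs(e_k,e_j)=\fv(e_k,e_j)$. Hence the Hermitian form
$\fd(f,g):=\fs(f,g)-\langle Rf,g\rangle$ on $\mathcal F$ satisfies
\begin{equation}\label{key}
\fd(e_j,e_k)=\sgn(j-k)\,\fv(e_j,e_k).
\end{equation}

\emph{Step 2: estimates on $F_r$.} Let $r\ge1$ with $m:=\dim F_r\ge1$. By Ky Fan's
minimum principle and (T1),
\[
mr\ge\sum_{j\le m}\fs(e_j,e_j)\ge\sum_{j\le m}s_j\ge m^{1+\gamma}/C .
\]
So $\log(2m)\le C\log(2r)$. Let $\eta$ be the maximum of $\fs(f,f)$ over unit vectors
$f\in F_r$. By (T2), the form $\fv$ has norm at most $C\eta^\delta$ on $F_r$. By
\eqref{key} and \eqref{trunc}, the form $\fd$ has norm at most
$C\eta^\delta\log(2r)$ there. Therefore
\[
\eta\le r+C\eta^\delta\log(2r).
\]
Either $\eta\le2r$, or $\eta^{1-\delta}\le2C\log(2r)$. In both cases $\eta\le Cr$.
We have shown that, for $f\in F_r$,
\begin{equation}\label{block}
\|f\|_1^2\le Cr\|f\|^2,\qquad |\fd(f,f)|\le Cr^\delta\log(2r)\,\|f\|^2 .
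\end{equation}

\emph{Step 3: dyadic summation.} Write $f\in\mathcal F$ as a finite sum
$\sum_{k\ge0}f_k$, with $f_k\in F_{2^k}\ominus F_{2^{k-1}}$. For $k<l$, the sign in
\eqref{key} is constant between these two blocks. Thus, by (T2) and \eqref{block},
\[
|\fd(f_k,f_l)|=|\fv(f_k,f_l)|\le C\,2^{k/2}2^{l\rho/2}\|f_k\|\|f_l\|
\le C\,2^{(k+l)\delta/2}\|f_k\|\|f_l\| .
\]
Use \eqref{block} for the diagonal terms, then the Cauchy--Schwarz and H\"older
inequalities:
\begin{align}
|\fd(f,f)|&\le C\Big(\sum_k(k+1)2^{k\delta/2}\|f_k\|\Big)^2
\le C\sum_k2^{k\delta'}\|f_k\|^2\notag\\
&\le C\langle R^{\delta'}f,f\rangle
\le C\|R^{1/2}f\|^{2\delta'}\|f\|^{2-2\delta'} .\label{sum}
\end{align}

\emph{Step 4: closure.} By Young's inequality, the last bound is at most
$\frac12\|R^{1/2}f\|^2+C\|f\|^2$. Both $\|f\|_1$ and $\|R^{1/2}f\|$ dominate $\|f\|$,
so these two norms are equivalent on $\mathcal F$. The space $\mathcal F$ is dense
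in $\mathcal D$ by Section \ref{elements}, and in $\Dom R^{1/2}$ by construction.
Hence the two domains coincide, with equivalent norms. The estimate \eqref{sum}
extends by continuity and gives the theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gradient}]
Write $r=|x|$, and let $\theta>0$ be the smallest eigenvalue of $\Theta$. We compute
in a region $r\ge r_1$, where $r_1$ is large and $a=I$.

\emph{Step 1: the invariant density.} Let $\psi=\kappa r^{1+\beta}$ and
$\Psi=\exp(x\cdot\Theta x-\psi)$. Then
\[
\frac{L\Psi}{\Psi}=(2\Theta x-\nabla\psi)\cdot\big(c-\tfrac12\nabla\psi\big)+O(1).
\]
For $\kappa$ large this tends to $-\infty$ as $r\to\infty$. So a smooth positive
extension of $\Psi$ satisfies $L\Psi\le-\Psi+C$. By the Foster--Lyapunov criterion
\cite{MT}, the diffusion does not explode, and it has an invariant law with
$\int\Psi\,d\nu<\infty$. Its density, also written $\nu$, solves
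\[
\tfrac12\Delta\nu-b\cdot\nabla\nu-(\dv b)\,\nu=0 .
\]
Rescale the ball of radius $1/r$ about $x$ to unit size. The coefficients of the
rescaled equation are bounded in $C^1$, uniformly in $x$. Harnack's inequality and
the interior gradient estimate \cite{GT} then give $|\nabla\nu(x)|\le Cr\,\nu(x)$.

Put $u=\log\nu+x\cdot\Theta x$. Then $|\nabla u|\le Cr$, $V=c-\frac12\nabla u$, and
\begin{equation}\label{HJ}
\tfrac12\Delta u+\tfrac12|\nabla u|^2-(\Theta x+c)\cdot\nabla u+h=0,\qquad
h:=2c\cdot\Theta x-\dv c .
\end{equation}
Here $|h|\le Cr^{1+\beta}$ and $|\nabla h|\le Cr$. Since $\beta\le\omega<1$, all three
claims will follow from \eqref{HJ} once we show that $|\nabla u|\le Cr^\omega$.

\emph{Step 2: $|u|\le Cr^{1+\beta}$.} The function $e^{u-\psi}=\Psi\nu$ is
integrable, and its logarithm has bounded oscillation on balls of radius $1/r$. So
$e^{u-\psi}\le Cr^d$, which gives the upper bound.

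For the lower bound, let $\psi_\epsilon=\kappa r^{1+\beta}+\epsilon r^4$ with
$\epsilon>0$. As $|u|\le Cr^2$, the function $u+\psi_\epsilon$ attains its minimum
on $\{r\ge r_1\}$. At an interior minimum, $\nabla u=-\nabla\psi_\epsilon$ and
$\Delta u\ge-\Delta\psi_\epsilon$. Since
$\Delta\psi_\epsilon\le(d+2)\psi_\epsilon'(r)/r$, equation \eqref{HJ} would give
\[
0\ge-\tfrac12\Delta\psi_\epsilon+(\Theta x+c)\cdot\nabla\psi_\epsilon+h
\ge\tfrac12\theta r\,\psi_\epsilon'(r)-Cr^{1+\beta}.
\]
This is impossible if $r_1$ and $\kappa$ are large, independently of $\epsilon$. So
the minimum lies on the sphere $r=r_1$. Letting $\epsilon\to0$ gives
$u\ge-Cr^{1+\beta}$.

\emph{Step 3: the gradient.} We use Bernstein's method. Let
\[
\widetilde L=\tfrac12\Delta+(\nabla u-\Theta x-c)\cdot\nabla,\qquad
w=(1+|\nabla u|^2)^{1/2}.
\]
Differentiating \eqref{HJ} gives
$\widetilde L\partial_iu=\partial_i(\Theta x+c)\cdot\nabla u-\partial_ih=O(r)$.
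Since $w$ is a convex Lipschitz function of $\nabla u$, it follows that
$\widetilde Lw\ge-Cr$. Also,
\[
\widetilde Lu=\tfrac12|\nabla u|^2-h,\qquad
\widetilde L(r^2)\le d+2r|\nabla u|-\theta r^2\le d+|\nabla u|^2/\theta .
\]
For large $N$, put $\mu=N^{\omega-1-\beta}$ and
\[
\Phi=w+\mu u-N^{\omega-2}r^2 .
\]
By Steps 1 and 2, $\Phi\to-\infty$ at infinity. So it attains its maximum on
$\{r\ge r_1\}$ at some point $x^*$. Note that $N^{\omega-2}/\mu=N^{\beta-1}$ is
small. If $x^*$ is interior, the inequality $\widetilde L\Phi(x^*)\le0$ therefore
yields
\[
w(x^*)^2\le C\big(|x^*|/\mu+|x^*|^{1+\beta}\big).
\]
This also holds trivially if $|x^*|=r_1$. Write $|x^*|=sN$. Our choice of $\omega$
gives $N/\mu=N^{2\omega}$ and $1+\beta\le2\omega$. Using Step 2,
\[
\Phi(x^*)\le N^\omega\big(Cs^{1/2}+Cs^{(1+\beta)/2}+Cs^{1+\beta}-s^2\big)
\le CN^\omega .
\]
For $|x|=N$ we conclude that $w(x)\le\Phi(x^*)+\mu|u(x)|+N^\omega\le CN^\omega$.
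\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
(1) The function $\Psi=(1+|x|^2)^{l/2}$ satisfies
$L_\vartheta\Psi\le-\kappa\Psi+C$ for some $\kappa>0$. The transition densities at
time $\tau$ are bounded below on compact sets, by the parabolic Harnack inequality.
Both bounds are locally uniform in $\vartheta$. This drift condition and this
minorization are the hypotheses of Harris' theorem in the form given in \cite{HM},
whose conclusion is (1).

(2) The argument is standard in linear response theory; compare \cite{HMa}. By
Girsanov's theorem, the laws of the path on $[0,\tau]$ are equivalent for different
$\vartheta$. Differentiating the likelihood ratio shows that each derivative of
$P_\vartheta f(x)$ has the form $E_x^\vartheta[f(X_\tau)\,\Xi]$. Here $\Xi$ is a
polynomial in the integrals
\[
\int_0^\tau\partial^\alpha_\vartheta b_\vartheta(X_t)\cdot dB_t,\qquad
\int_0^\tau\partial^\alpha_\vartheta b_\vartheta(X_t)\cdot
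\partial^{\alpha'}_\vartheta b_\vartheta(X_t)\,dt .
\]
All moments of $\Xi$ and $X_\tau$ grow at most polynomially in $x$, locally uniformly
in $\vartheta$. With Taylor's formula and Fubini's theorem, this justifies the
differentiation and proves the claim for $P_\vartheta$.

Let primes denote a second parameter value. From $(I-P)Z=Z(I-P)=I-\nu$ and
$\nu Z=Z\nu=0$ we get
\[
\nu'-\nu=\nu'(P'-P)Z,\qquad Z'-Z=Z'(P'-P)Z-(\nu'-\nu)Z .
\]
By (1), $\nu_\vartheta$ and $Z_\vartheta$ are therefore locally Lipschitz, after
increasing the weight on the target space. The same identities then show that they
are differentiable, after a further increase. Their derivatives are sums of products
of $\nu_\vartheta$, $Z_\vartheta$ and $\partial P_\vartheta$. Induction on $j$
completes the proof.
\end{proof}

\end{document}
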